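# Inverses of block tridiagonal H-matrices: sharp singular value bounds and a convergent refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the bounds of Echeverría, Liesen and Nabben on the blocks of the inverse of a block tridiagonal matrix. We work with block H-matrices, which include the matrices covered by their theorem. For block H-matrices with respect to the spectral norm, we prescribe the singular values of the diagonal blocks and of the scaled off-diagonal blocks. For each block of the inverse we then determine the exact maximum of the product of its $r$ largest singular values, and the exact minimum of the product of its $r$ smallest ones. This gives the exact maximum of every unitarily invariant norm of the block. It also gives the minimum up to a factor $4\kappa$, where $\kappa$ bounds the condition numbers of the blocks involved, regardless of the matrix size and the distance from the diagonal. For an arbitrary submultiplicative norm we also derive a refinement whose upper and lower bounds both reach the exact norms.

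## 1. Introduction

The entries of the inverse of a banded matrix often decrease rapidly with their distance from the diagonal. Upper bounds on these entries tell us which parts of the inverse may be neglected in a computation, and lower bounds tell us which parts may not. Upper bounds have been studied extensively, starting from spectral information [4, 8] or from diagonal dominance [3]; see [1] for a survey. Molinari [10] used such bounds to estimate the singular values of transfer matrices of block tridiagonal matrices.

For scalar diagonally dominant tridiagonal matrices, two-sided bounds and iterative refinements are given in [11, 13, 14]. Echeverría, Liesen and Nabben [5, Theorems 2.6 and 2.7] extended the bounds of [11] to blocks, under a dominance condition weaker than that of Feingold and Varga [6]. Their result requires nonsingular off-diagonal blocks and the positivity of a certain denominator. It contains no lower bound off the diagonal, and its refinement need not reach the exact norms. In all of their examples, the maximal relative error of the lower bounds stays above $0.86$. The two requirements can be removed with the classical comparison matrix technique [12, 15]. The resulting upper bound is the best possible one in terms of the norms of the blocks, so further progress has to use more information.

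Our main goal is to find the best bounds that follow from the *singular values* of the blocks. We first treat general norms and add a lower bound for every block (Section 2). For block H-matrices with respect to the spectral norm, we then obtain attained upper and lower bounds on products of singular values. From these we derive the slowest and, up to a constant factor, the fastest possible decay of the block norms (Section 3). The main tool is an extension of Fiedler's determinant inequality [7] to block tridiagonal matrices, in which the singular values appear in alternating order. Finally, we give a refinement that converges to the exact norms. For the diagonal blocks, its worst-case gap is within a factor two of the best possible for the information it uses (Section 4). Unless stated otherwise, $\|\cdot\|$ denotes an arbitrary submultiplicative matrix norm.

## 2. Bounds in terms of the norms of the blocks

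We consider matrices

$$
A=\begin{bmatrix}A_1&B_1&&\\ C_1&A_2&\ddots&\\ &\ddots&\ddots&B_{n-1}\\ &&C_{n-1}&A_n\end{bmatrix},\qquad A_k,B_k,C_k\in\mathbb C^{m\times m},
\tag{2.1}
$$

with nonsingular diagonal blocks. We put $C_0=B_n=0$ and

$$
P_k=-A_k^{-1}C_{k-1},\qquad Q_k=-A_k^{-1}B_k,\qquad p_k=\|P_k\|,\qquad q_k=\|Q_k\|.
$$

The following notion goes back to Robert [15].

**Definition 2.1.** Let $N\in\mathbb R^{n\times n}$ have the entries $N_{k,k-1}=p_k$ and $N_{k,k+1}=q_k$, and zeros elsewhere. Let $\varrho$ be its spectral radius. We call $A$ a *block H-matrix* (with respect to $\|\cdot\|$) if $\varrho<1$.

We write $A^{-1}=[Z_{ij}]$ and state all results for $i\le j$. The case $i>j$ follows by reversing the order of the block rows and columns. The main result of [5] reads as follows, where terms with an index outside $\{1,\dots,n\}$ are omitted.

**Theorem 2.2 ([5, Theorem 2.7]).** *Let $A$ and all $B_k,C_k$, $1\le k<n$, be nonsingular. Suppose that $p_k+q_k\le1$ for all $k$, and that $q_1<1$ and $p_n<1$. Set $\tau_{k,0}=\omega_{k,0}=1$ and*

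$$
\tau_{k,t}=\frac{q_k}{1-p_k\tau_{k-1,t-1}},\qquad \omega_{k,t}=\frac{p_k}{1-q_k\omega_{k+1,t-1}}.
$$

*Then for $t=1,\dots,n-1$ and $i<j$ we have $\|Z_{ij}\|\le\tau_{i,t}\cdots\tau_{j-1,t}\|Z_{jj}\|$. Moreover, with $e_j=\tau_{j-1,t}\|C_{j-1}\|+\omega_{j+1,t}\|B_j\|$,*

$$
\frac{\|I\|}{\|A_j\|+e_j}\le\|Z_{jj}\|\le\frac{\|I\|}{\|A_j^{-1}\|^{-1}-e_j},
$$

*where the upper bound requires a positive denominator.*

Under these assumptions $N$ is irreducible, its row sums are at most one, and the first is less than one. Hence $A$ is a block H-matrix. From now on we assume only the latter property.

We use the standard expansion of the inverse into walks; see, e.g., [9]. A *walk* is a finite sequence in $\{1,\dots,n\}$ whose consecutive members differ by one. Its *weight* is the ordered product of a factor $P_k$ for each step $k\to k-1$ and a factor $Q_k$ for each step $k\to k+1$. Its *scalar weight* is formed in the same way from $p_k$ and $q_k$. The scalar weights of all walks from $i$ to $j$ add up to $g_{ij}=((I-N)^{-1})_{ij}<\infty$, so all sums below converge absolutely. We define

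- $G_{ij}$ as the total weight of the walks from $i$ to $j$;
- $X_k$ and $Y_k$ as the total weights of the walks of positive length from $k$ to $k$ whose inner members are all smaller, respectively all larger, than $k$;
- $L_k$ and $M_k$ as the total weights of the walks from $k$ that end at their first visit to $k+1$, respectively $k-1$.

The corresponding sums of scalar weights are called $g_{ij}$, $x_k$, $y_k$, $\tau_k$ and $\omega_k$.

**Lemma 2.3.** *A block H-matrix $A$ is nonsingular, and $x_k+y_k<1$ for all $k$. With $L_0=M_{n+1}=0$ we have*

$$
X_k=P_kL_{k-1},\quad L_k=(I-X_k)^{-1}Q_k,\quad Y_k=Q_kM_{k+1},\quad M_k=(I-Y_k)^{-1}P_k,
\tag{2.2}
$$

*and the same recurrences hold for $x_k,\tau_k,y_k,\omega_k$. These numbers bound the norms of $X_k,L_k,Y_k,M_k$, respectively. Furthermore,*

$$
Z_{jj}=(I-X_j-Y_j)^{-1}A_j^{-1},\qquad Z_{kj}=L_kZ_{k+1,j}\ \ (k<j),\qquad Z_{kj}=M_kZ_{k-1,j}\ \ (k>j).
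\tag{2.3}
$$

*Proof.* The Neumann series of $\operatorname{diag}(A_1,\dots,A_n)^{-1}A$ gives $Z_{ij}=G_{ij}A_j^{-1}$. Cutting a closed walk at its returns to $k$ gives $G_{kk}=\sum_{s\ge0}(X_k+Y_k)^s$. In the same way $g_{kk}=\sum_{s\ge0}(x_k+y_k)^s$, so that $x_k+y_k<1$.

The formulas for $L_k$ and $M_k$ also follow by cutting at the returns to $k$, and those for $X_k$ and $Y_k$ by removing the first step. For the last two identities in (2.3) we cut at the first visit to $k+1$ or $k-1$. The norm bounds hold term by term. ∎

For $i\le j$, the block rows $i,\dots,j$ of $AA^{-1}=I$ and (2.3) now give the closed system

$$
\begin{gathered}
Z_{kj}-P_kZ_{k-1,j}-Q_kZ_{k+1,j}=\delta_{kj}A_j^{-1},\qquad k=i,\dots,j,\\
\text{where}\quad P_iZ_{i-1,j}=X_iZ_{ij}\quad\text{and}\quad Q_jZ_{j+1,j}=Y_jZ_{jj}.
\end{gathered}
\tag{2.4}
$$

Our lower bounds are expressed by the *continuant*

$$
K(w_0,\dots,w_s)=\sum_J\prod_{k\in J}w_k,
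$$

where $J$ runs through the subsets of $\{0,\dots,s\}$ without two consecutive elements, including the empty set. It equals one for an empty argument list, and it satisfies

$$
K(w_0,\dots,w_s)=K(w_0,\dots,w_{s-1})+w_sK(w_0,\dots,w_{s-2}),
\tag{2.5}
$$

as well as the analogous recurrence at the left end. Let $\beta_k=\|Q_k^{-1}\|^{-1}$, with $\beta_k=0$ if $Q_k$ is singular.

**Theorem 2.4.** *If $A$ is a block H-matrix and $i\le j$, then $\|Z_{ij}\|\le\tau_i\cdots\tau_{j-1}\|Z_{jj}\|$ and*

$$
\frac{\beta_i\cdots\beta_{j-1}\,\|A_j^{-1}\|}{K(x_i,\ p_{i+1}\beta_i,\ \dots,\ p_j\beta_{j-1},\ y_j)}\ \le\ \|Z_{ij}\|\ \le\ \frac{\tau_i\cdots\tau_{j-1}\,\|A_j^{-1}\|}{1-x_j-y_j}.
\tag{2.6}
$$

*Let $m=1$, $\|\cdot\|=|\cdot|$, $A_k>0$ and $Q_k\ge0$. Then $Z_{ij}$ equals the upper bound if all $P_k\ge0$. It equals the lower bound if $P_k\le0$ for $i\le k\le j+1$ and $P_k\ge0$ otherwise.*

*Proof.* The upper bounds and their equality case follow from (2.3) and the Neumann series.

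For $i=j$, the lower bound follows from $A_j^{-1}=(I-X_j-Y_j)Z_{jj}$, since $K(x_j,y_j)=1+x_j+y_j$. Let $d=j-i\ge1$, denote the arguments of $K$ in (2.6) by $w_0,\dots,w_{d+1}$, and put $\zeta_s=\beta_i\cdots\beta_{i+s-1}\|Z_{i+s,j}\|$. Since $\|Q_kW\|\ge\beta_k\|W\|$ for every $W$, the equations (2.4) yield

$$
\zeta_1\le(1+w_0)\zeta_0,\qquad \zeta_{s+1}\le\zeta_s+w_s\zeta_{s-1}\quad(1\le s<d),
$$

$$
\beta_i\cdots\beta_{j-1}\|A_j^{-1}\|\le\zeta_d+w_d\zeta_{d-1}+w_{d+1}\zeta_d .
$$

By (2.5) we obtain $\zeta_s\le K(w_0,\dots,w_{s-1})\zeta_0$. Hence the last right-hand side is at most $K(w_0,\dots,w_{d+1})\zeta_0$.

For the stated sign pattern we have $X_i=-x_i$, $Y_j=-y_j$ and $Z_{kj}\ge0$ for $i\le k\le j$. All these inequalities are then equalities. ∎

The upper bound in (2.6) equals $g_{ij}\|A_j^{-1}\|$. It is the comparison matrix bound mentioned in Section 1, and we do not claim it as new.

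Under the assumptions of Theorem 2.2, induction shows that $\tau_k\le\tau_{k,t}$ and $\omega_k\le\omega_{k,t}$ for all $t$, and therefore $x_j+y_j\le\|A_j^{-1}\|e_j$. Thus the upper bounds of Theorem 2.4 are at least as good as those of Theorem 2.2 at every refinement step. The same is true of the lower bound when $\|I\|=1$. For other norms, the lower bound of Theorem 2.2 remains available, because $Z_{jj}^{-1}=A_j+C_{j-1}L_{j-1}+B_jM_{j+1}$.

## 3. Bounds in terms of the singular values of the blocks

In this section $A$ is a block H-matrix with respect to the spectral norm $\|\cdot\|_2$. This holds whenever the assumptions of Theorem 2.2 are satisfied in some submultiplicative unitarily invariant norm, since such a norm dominates $\|\cdot\|_2$. We denote by $\sigma(X)$ the vector of singular values of $X$ in nonincreasing order.

**Definition 3.1.** Let $\mathbf p_k=\sigma(P_k)$, $\mathbf q_k=\sigma(Q_k)$ and $\mathbf a_k=\sigma(A_k^{-1})$. We denote by $\mathcal S(A)$ the set of all matrices of the form (2.1) that have the same vectors $\mathbf p_k,\mathbf q_k,\mathbf a_k$ as $A$.

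All members of $\mathcal S(A)$ have the same matrix $N$. Every choice of $P_k$, $Q_k$ and $A_k^{-1}$ with the prescribed singular values defines a member.

Arithmetic operations, inequalities and the function $K$ are applied to vectors entrywise. We write $v(l)$ for the $l$th entry of $v$, $\Pi(v)$ for the product of all entries, and $v^{\rm rev}$ for the vector in reversed order. For a fixed $r\in\{1,\dots,m\}$ and $v\in\mathbb R^m$, the vectors $\overline v$ and $\underline v$ consist of the first and the last $r$ entries of $v$, in their original order.

The vectors $\mathbf x_k,\mathbf y_k,\boldsymbol\tau_k,\boldsymbol\omega_k$ are obtained by applying the scalar recurrences of Lemma 2.3 entrywise to $\mathbf p_k$ and $\mathbf q_k$. Their entries are sums of scalar weights, so these vectors are nonincreasing, and $\mathbf x_k+\mathbf y_k<1$.

For nonnegative nonincreasing vectors we write $u\prec_w v$ if each leading partial sum of $u$ is at most that of $v$. We write $u\preceq v$ if the same holds for the leading partial products. Both $\prec_w$ and $\preceq$ are transitive, and relations $\preceq$ may be multiplied. We use the following facts; see [2, Chapters II–IV] for the first four and [7] for the last.

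- **(S1)** $\sigma(XY)\preceq\sigma(X)\sigma(Y)$ and $\sigma(X+Y)\prec_w\sigma(X)+\sigma(Y)$.
- **(S2)** If $u\preceq v$, then $u\prec_wv$ and $\Pi(1+u)\le\Pi(1+v)$. If $u\prec_wv$ and $v(1)<1$, then $1/(1-u)\preceq1/(1-v)$, since $-\log(1-s)$ is convex and increasing.
- **(S3)** If $\sigma(X)\prec_w\sigma(Y)$, then $|||X|||\le|||Y|||$ for every unitarily invariant norm.
- **(S4)** If $V,W\in\mathbb C^{m\times r}$ have orthonormal columns, then $\sigma(W^*XV)\le\overline{\sigma(X)}$ and $\sigma(XV)\ge\underline{\sigma(X)}$.
- **(S5)** If $X$ and $Y$ are Hermitian positive semidefinite, then $\det(X+Y)\le\Pi(\sigma(X)+\sigma(Y)^{\rm rev})$.

**Lemma 3.2.** *For all $k$ we have $\sigma(X_k)\preceq\mathbf x_k$, $\sigma(L_k)\preceq\boldsymbol\tau_k$ and $\sigma(Y_k)\preceq\mathbf y_k$. Moreover,*

$$
\sigma\big((I-X_k-Y_k)^{-1}\big)\preceq\frac1{1-\mathbf x_k-\mathbf y_k}.
$$

*Proof.* Let $\|X\|_2<1$. On a subspace of codimension $l-1$ we have $\|(I-X)z\|_2\ge(1-\sigma(X)(l))\|z\|_2$. The minimax principle therefore gives $\sigma((I-X)^{-1})\le1/(1-\sigma(X))$. Together with (S2), this shows that

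$$
\sigma(X)\prec_wv\ \text{ and }\ v(1)<1\quad\Longrightarrow\quad\sigma\big((I-X)^{-1}\big)\preceq1/(1-v).
\tag{3.1}
$$

The first three assertions follow by induction from (2.2), (S1), (S2) and (3.1), starting with $X_1=0$ and $Y_n=0$. The last one follows from (3.1) and $\sigma(X_k+Y_k)\prec_w\mathbf x_k+\mathbf y_k$. ∎

The lower bounds need a different argument, because the extremal matrices do not keep the singular values in a common order. For nonnegative vectors $w_0,\dots,w_{d+1}\in\mathbb R^r$ we define

$$
\Phi(w_0,\dots,w_{d+1})=\Pi\big(K(w_0,\ w_1^{\rm rev},\ w_2,\ w_3^{\rm rev},\ \dots)\big),
$$

where exactly the vectors with odd index are reversed.

**Lemma 3.3.** *Let $F=[F_{st}]_{s,t=0}^d$ be block tridiagonal with $r\times r$ blocks and $\|F_{ss}\|_2\le1$. Let $F(X,Y)$ be obtained from $F$ by adding $X$ to $F_{00}$ and $Y$ to $F_{dd}$. Suppose that $w_0,\dots,w_{d+1}$ are nonnegative and nonincreasing, and that*

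$$
\sigma(X)\preceq w_0,\qquad\sigma(F_{s,s-1})\sigma(F_{s-1,s})\preceq w_s\quad(1\le s\le d),\qquad\sigma(Y)\preceq w_{d+1}.
$$

*Then $|\det F(X,Y)|\le\Phi(w_0,\dots,w_{d+1})$.*

*Proof.* We begin with three observations.

First, if $u\preceq w$ and $v$ is nonnegative and nonincreasing, then

$$
\Pi(1+u+v^{\rm rev})\le\Pi(1+w+v^{\rm rev}).
\tag{3.2}
$$

Indeed, $1/(1+v^{\rm rev})$ is nonincreasing. Hence $u/(1+v^{\rm rev})\preceq w/(1+v^{\rm rev})$, and (S2) applies.

Second, for all $E,X,Y\in\mathbb C^{r\times r}$ with $\|E\|_2\le1$,

$$
|\det(E+X+Y)|\le\Pi\big(1+\sigma(X)+\sigma(Y)^{\rm rev}\big).
\tag{3.3}
$$

This follows by a standard argument for determinants of sums; cf. the inequality of Seiler and Simon [17]. With $|X|=(X^*X)^{1/2}$, the matrices

$$
\begin{bmatrix}I&E\\E^*&I\end{bmatrix},\qquad\begin{bmatrix}|X^*|&X\\X^*&|X|\end{bmatrix},\qquad\begin{bmatrix}|Y^*|&Y\\Y^*&|Y|\end{bmatrix}
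$$

are positive semidefinite. So is their sum, which implies

$$
|\det(E+X+Y)|^2\le\det(I+|X^*|+|Y^*|)\,\det(I+|X|+|Y|).
$$

Applying (S5) to both factors gives (3.3).

Third, put $v_{d+1}=w_{d+1}$ and $v_s=w_s/(1+v_{s+1}^{\rm rev})$ for $s=d,\dots,0$. All these vectors are nonincreasing. The vectors $K_s=K(w_s,w_{s+1}^{\rm rev},\dots)$ satisfy $K_s=K_{s+1}^{\rm rev}+w_sK_{s+2}$, where $K_{d+2}=K_{d+3}=1$. Backward induction gives $K_s=(1+v_s)K_{s+1}^{\rm rev}$, and thus

$$
\Phi(w_0,\dots,w_{d+1})=\prod_{s=0}^{d+1}\Pi(1+v_s)=\Pi(1+w_0+v_1^{\rm rev})\prod_{s=2}^{d+1}\Pi(1+v_s).
\tag{3.4}
$$

We now use induction on $d$. For $d=0$, the assertion follows from (3.3) and two applications of (3.2). Let $d\ge1$. By (3.2) and (3.4) we may assume that $w_0=\sigma(X)$. Both sides are then continuous in $X$, so we may also assume that $D=F_{00}+X$ is nonsingular. Put $\xi=\sigma(D)$.

The Schur complement of $D$ is $F'(X',Y)$, where $F'=[F_{st}]_{s,t=1}^d$ and $X'=-F_{10}D^{-1}F_{01}$. By (S1) we have $\sigma(X')\preceq w_1/\xi^{\rm rev}$, and this vector is nonincreasing. The induction hypothesis and (3.4) yield

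$$
\begin{aligned}
|\det F(X,Y)|&\le\Pi(\xi)\ \Pi\big(1+w_1/\xi^{\rm rev}+v_2^{\rm rev}\big)\prod_{s=3}^{d+1}\Pi(1+v_s)\\
&=\Pi(\xi^{\rm rev}+v_1)\prod_{s=2}^{d+1}\Pi(1+v_s).
\end{aligned}
$$

Let $D=U\operatorname{diag}(\xi)V^*$ be a singular value decomposition, and let $Y'=U\operatorname{diag}(v_1^{\rm rev})V^*$. Then $\sigma(Y')=v_1$, and (3.3) gives

$$
\Pi(\xi^{\rm rev}+v_1)=|\det(F_{00}+X+Y')|\le\Pi(1+w_0+v_1^{\rm rev}).
$$

By (3.4), this completes the induction. ∎

We can now prove our main result. For $i\le j$ and $1\le r\le m$ let

$$
\mathbf u_{ij}=\frac{\boldsymbol\tau_i\cdots\boldsymbol\tau_{j-1}\,\mathbf a_j}{1-\mathbf x_j-\mathbf y_j},\qquad
\ell_{ij}^{(r)}=\frac{\Pi\big(\underline{\mathbf q}_i\cdots\underline{\mathbf q}_{j-1}\,\underline{\mathbf a}_j\big)}{\Phi\big(\overline{\mathbf x}_i,\ \overline{\mathbf p}_{i+1}\underline{\mathbf q}_i,\ \dots,\ \overline{\mathbf p}_j\underline{\mathbf q}_{j-1},\ \overline{\mathbf y}_j\big)}.
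$$

For $r=1$ these quantities give the two bounds in (2.6) for the spectral norm.

**Theorem 3.4.** *Let $A$ be a block H-matrix with respect to $\|\cdot\|_2$, and let $i\le j$. Then for $r=1,\dots,m$,*

$$
\prod_{l=1}^r\sigma(Z_{ij})(l)\le\prod_{l=1}^r\mathbf u_{ij}(l)\qquad\text{and}\qquad\prod_{l=m-r+1}^m\sigma(Z_{ij})(l)\ge\ell_{ij}^{(r)}.
\tag{3.5}
$$

*One member of $\mathcal S(A)$ attains all the upper bounds. For each $i$, $j$ and $r$, some member of $\mathcal S(A)$ attains the lower bound.*

*Proof.* The upper bounds follow from (2.3), (S1) and Lemma 3.2. They are attained for $P_k=\operatorname{diag}(\mathbf p_k)$, $Q_k=\operatorname{diag}(\mathbf q_k)$ and $A_k^{-1}=\operatorname{diag}(\mathbf a_k)$, since then $Z_{ij}=\operatorname{diag}(\mathbf u_{ij})$.

For the lower bound we may assume that $Q_i,\dots,Q_{j-1}$ are nonsingular, because otherwise $\ell_{ij}^{(r)}=0$. By (2.2) and (2.3), the blocks $Z_{ij},\dots,Z_{jj}$ are then nonsingular. Let the columns of $V\in\mathbb C^{m\times r}$ be orthonormal right singular vectors for the $r$ smallest singular values of $Z_{ij}$. We take thin QR decompositions

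$$
Z_{kj}V=V_kR_k\quad(i\le k\le j),\qquad Q_kV_{k+1}=W_kS_k\quad(i\le k<j),\qquad A_j^{-1}V=W_jS_j .
$$

The product that we have to bound is $|\det R_i|$.

Multiply the $k$th equation of (2.4) by $W_k^*$ from the left and by $V$ from the right. This gives

$$
F(X,Y)\begin{bmatrix}R_i\\\vdots\\R_{j-1}\\R_j\end{bmatrix}=\begin{bmatrix}0\\\vdots\\0\\S_j\end{bmatrix},\qquad X=-W_i^*X_iV_i,\quad Y=-W_j^*Y_jV_j .
\tag{3.6}
$$

Here $F$ has the contractions $W_k^*V_k$ on its diagonal, the blocks $-W_k^*P_kV_{k-1}$ below it, and the blocks $-S_k$ above it.

Replace the first block column of the identity matrix by the solution in (3.6). The resulting matrix has determinant $\det R_i$. Multiplying it from the left by $F(X,Y)$ gives $F(X,Y)$ with its first block column replaced by the right-hand side of (3.6). If we move this column to the last position, we obtain a block lower triangular matrix with diagonal blocks $-S_i,\dots,-S_{j-1},S_j$. Therefore

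$$
|\det F(X,Y)|\,|\det R_i|=\Pi(\mathbf s_i\cdots\mathbf s_j),\qquad\text{where }\mathbf s_k=\sigma(S_k).
$$

By (S4) and Lemma 3.2 we have $\sigma(X)\preceq\overline{\mathbf x}_i$, $\sigma(Y)\preceq\overline{\mathbf y}_j$ and $\sigma(W_k^*P_kV_{k-1})\le\overline{\mathbf p}_k$. Lemma 3.3 thus yields

$$
|\det R_i|\ge\frac{\Pi(\mathbf s_i\cdots\mathbf s_j)}{\Phi\big(\overline{\mathbf x}_i,\ \overline{\mathbf p}_{i+1}\mathbf s_i,\ \dots,\ \overline{\mathbf p}_j\mathbf s_{j-1},\ \overline{\mathbf y}_j\big)}.
$$

As a function of a single entry $s$ of one of the vectors $\mathbf s_k$, the right-hand side has the form $s/(\alpha+\alpha's)$ with $\alpha>0$ and $\alpha'\ge0$. It is therefore increasing in $s$. By (S4) we have $\mathbf s_k\ge\underline{\mathbf q}_k$ for $k<j$, and $\mathbf s_j\ge\underline{\mathbf a}_j$. This proves the lower bound.

To see that it is attained, take all $A_k,P_k,Q_k$ diagonal, with the signs that give the lower bound in Theorem 2.4. The matrix then decouples into $m$ scalar tridiagonal matrices. We order the entries of all pairs $Q_k,P_{k+1}$ with $k<i$ by one permutation, and those of all pairs with $k\ge j$ by another. This permutes $\mathbf x_i$ and $\mathbf y_j$ accordingly. The entries of the remaining blocks may be ordered freely. By Theorem 2.4 we obtain

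$$
Z_{ij}=\operatorname{diag}\left(\frac{\mathbf q_i\cdots\mathbf q_{j-1}\,\mathbf a_j}{K(\mathbf x_i,\ \mathbf p_{i+1}\mathbf q_i,\ \dots,\ \mathbf p_j\mathbf q_{j-1},\ \mathbf y_j)}\right),
\tag{3.7}
$$

where each vector may be permuted independently of the others, with the same permutation at both occurrences of $\mathbf q_k$.

Choose the permutations so that the first $r$ positions carry the entries occurring in $\ell_{ij}^{(r)}$, in the order prescribed by $\Phi$. Then $r$ singular values of $Z_{ij}$ have the product $\ell_{ij}^{(r)}$. The product of the $r$ smallest ones cannot be larger, so equality holds in (3.5). ∎

The case $r=m$ gives a lower bound on $|\det Z_{ij}|$, and hence on every unitarily invariant norm of $Z_{ij}$. One might expect this step to lose a factor that grows exponentially with $j-i$. The next result shows that, for the minimum over $\mathcal S(A)$, it does not.

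**Theorem 3.5.** *Let $A$ be a block H-matrix with respect to $\|\cdot\|_2$, let $i\le j$, and put $\ell=(\ell_{ij}^{(m)})^{1/m}$. Then for every unitarily invariant norm,*

$$
\max_{\mathcal S(A)}|||Z_{ij}|||=|||\operatorname{diag}(\mathbf u_{ij})|||\qquad\text{and}\qquad\min_{\mathcal S(A)}|||Z_{ij}|||\ge\ell\,|||I|||.
$$

*If $Q_i,\dots,Q_{j-1}$ are nonsingular, and $\kappa$ is the largest of the spectral condition numbers of these matrices and of $A_j$, then also*

$$
\min_{\mathcal S(A)}|||Z_{ij}|||\le4\kappa\,\ell\,|||I|||.
$$

*Proof.* The formula for the maximum follows from Theorem 3.4, (S2) and (S3). The mean of the $r$ largest singular values of $Z_{ij}$ is at least the geometric mean of all of them, and the latter is at least $\ell$. Hence (S3) gives the lower bound. It remains to find a member of $\mathcal S(A)$ with $\|Z_{ij}\|_2\le4\kappa\ell$.

We need two properties of continuants with arguments in $[0,1]$. As a function of one argument $w$, such a continuant equals $\alpha+\alpha'w$ with $0\le\alpha'\le\alpha$, because deleting an index from an admissible set leaves it admissible. So changing one argument within $[0,1]$ changes the value by a factor of at most $2$. It also follows that the terms containing a given argument make up at most half of the sum. Therefore

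$$
\frac34\le\frac{K(w_0,\dots,w_{d+1})}{K(w_0,\dots,w_{s-1})\,K(w_s,\dots,w_{d+1})}\le1,
\tag{3.8}
$$

since the numerator lacks exactly those terms of the denominator that contain both $w_{s-1}$ and $w_s$.

Let $d=j-i$ and define

$$
\begin{aligned}
(\mathbf w_0,\dots,\mathbf w_{d+1})&=(\mathbf x_i,\ \mathbf p_{i+1}\mathbf q_i,\ \dots,\ \mathbf p_j\mathbf q_{j-1},\ \mathbf y_j),\\
(\mathbf b_0,\dots,\mathbf b_{d+1})&=(1,\ \mathbf q_i,\ \dots,\ \mathbf q_{j-1},\ \mathbf a_j).
\end{aligned}
$$

All entries of the $\mathbf w_s$ lie in $[0,1)$, since $\mathbf p_{k+1}\mathbf q_k\le\mathbf x_{k+1}$. To a word $\gamma=(\gamma_0,\dots,\gamma_{d+1})$ with letters in $\{1,\dots,m\}$ we assign the value

$$
z(\gamma)=\frac{\mathbf b_0(\gamma_0)\cdots\mathbf b_{d+1}(\gamma_{d+1})}{K(\mathbf w_0(\gamma_0),\dots,\mathbf w_{d+1}(\gamma_{d+1}))}>0 .
$$

Changing one letter changes $z(\gamma)$ by a factor of at most $2\kappa$. Call a family of $m$ words *admissible* if at each position every letter occurs exactly once. By (3.7), the values of an admissible family are the singular values of $Z_{ij}$ for some member of $\mathcal S(A)$.

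We start with the family of the words $(l,\,m+1-l,\,l,\,m+1-l,\dots)$ for $l=1,\dots,m$. The product of their values is $\ell^m$. We declare all of them *active* and fix one word at a time, much as in the usual constructive proof of the Schur–Horn theorem. Throughout, the product of the values of the $\nu$ active words will be at most $\ell^\nu$.

Put $c=16/9$, and suppose that an active word $\gamma$ has $z(\gamma)>c\ell$. Then another active word $\delta$ has $z(\delta)<\ell$. For $s=0,\dots,d+2$, let $\gamma^s$ consist of the first $s$ letters of $\gamma$ followed by the remaining letters of $\delta$. Let $\delta^s$ be defined with the roles exchanged. By (3.8),

$$
z(\gamma^s)\,z(\delta^s)\le c\,z(\gamma)\,z(\delta).
$$

Since $\gamma^0=\delta$ and $\gamma^{d+2}=\gamma$, there is a smallest $s\ge1$ with $z(\gamma^s)>c\ell$. The words $\gamma^{s-1}$ and $\gamma^s$ differ in at most one letter, so $z(\gamma^s)\le2\kappa c\ell$.

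We replace $\gamma,\delta$ by $\gamma^s,\delta^s$, which keeps the family admissible, and we declare $\gamma^s$ inactive. The product of the remaining active values is at most $c\ell^\nu/(c\ell)=\ell^{\nu-1}$, as required.

After at most $m-1$ such steps, all active values are at most $c\ell$. All inactive values are at most $2\kappa c\ell<4\kappa\ell$. ∎

Thus the minimum of the norm, unlike the other extreme values above, is determined only up to a factor. Its dependence on $\kappa$ cannot be dropped from Theorem 3.5. For a block diagonal matrix with $\mathbf a_j=(\kappa,1,\dots,1)$ we have $\|Z_{jj}\|_2=\kappa$, while $\ell=\kappa^{1/m}$.

When the singular values do not depend on $k$, we obtain the two extreme rates in closed form; cf. [5, Corollary 2.8].

**Corollary 3.6.** *Let $\mathbf p_k=\mathbf p$ for $k>1$, $\mathbf q_k=\mathbf q$ for $k<n$, and $\mathbf a_k=\mathbf a$ for all $k$. Put $\mathbf w=\mathbf p\mathbf q$, and suppose that $\mathbf q(m)>0$ and $4\mathbf w(1)<1$. Define*

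$$
\lambda_+=\frac{2\mathbf q(1)}{1+\sqrt{1-4\mathbf w(1)}},\qquad\lambda_-=\Pi\Big(\frac{\mathbf q}{\sqrt{\boldsymbol\mu}}\Big)^{1/m},
$$

*where $\boldsymbol\mu$ is entrywise the larger root of $\mu^2-(1+\mathbf w+\mathbf w^{\rm rev})\mu+\mathbf w\mathbf w^{\rm rev}=0$. Then for $i\le j$,*

$$
\max_{\mathcal S(A)}\|Z_{ij}\|_2\asymp\lambda_+^{\,j-i}\qquad\text{and}\qquad\min_{\mathcal S(A)}\|Z_{ij}\|_2\asymp\lambda_-^{\,j-i},
$$

*where $\asymp$ means equality up to positive factors bounded above and below in terms of $\mathbf p,\mathbf q,\mathbf a$ only.*

*Proof.* We have $\varrho\le2\sqrt{\mathbf w(1)}<1$, so Theorem 3.5 applies. The map $\tau\mapsto\mathbf q(1)/(1-\mathbf p(1)\tau)$ is a nondecreasing strict contraction of $[0,\lambda_+]$ with fixed point $\lambda_+$. Hence its iterates $\boldsymbol\tau_k(1)>0$ approach $\lambda_+$ from below at a geometric rate. Moreover, $1-\mathbf x_j(1)-\mathbf y_j(1)$ lies between $\sqrt{1-4\mathbf w(1)}$ and $1$. This proves the first relation.

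Now consider the $l$th continuant in $\ell_{ij}^{(m)}$. Replacing its two outer arguments by zero changes it by a factor of at most $4$. The other $j-i$ arguments alternate between $w=\mathbf w(l)$ and $w'=\mathbf w(m+1-l)$. Two steps of (2.5) multiply a pair of consecutive continuants by

$$
\begin{bmatrix}1+w&w'\\1&w'\end{bmatrix}.
$$

This nonnegative matrix has the eigenvalue $\boldsymbol\mu(l)\ge1$ with the positive eigenvector $(\boldsymbol\mu(l)-w',1)^T$. The continuant is therefore $\asymp\boldsymbol\mu(l)^{(j-i)/2}$, and the second relation follows. ∎

**Example 3.1.** Let $m=2$ and $\mathbf p=\mathbf q=(2/5,1/5)$. Theorem 2.2 gives no lower bound for the off-diagonal blocks, and Theorem 2.4 gives one with the rate $0.1861$. By Corollary 3.6, the extreme rates are $\lambda_+=1/2$ and $\lambda_-\approx0.2588$. Without the reversals in $\Phi$ one would obtain $0.2599$ in place of $\lambda_-$, which is not a valid lower bound.

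## 4. Refinement of the bounds

Bounds that use only norms or singular values cannot distinguish the two sign patterns in Theorem 2.4. A refinement that reaches the exact norms must therefore use some of the blocks themselves. We return to an arbitrary submultiplicative norm and a block H-matrix $A$, and we show how much is gained from $t$ additional block rows on each side.

All intervals of indices are understood to be intersected with $\{1,\dots,n\}$. A superscript $\mathcal I$ means that only walks inside the interval $\mathcal I$ are counted. The principal block submatrix of $A$ belonging to $\mathcal I$ is again a block H-matrix, and its inverse has the blocks $G_{ij}^{\mathcal I}A_j^{-1}$. For $t\ge0$ and $i\le j$ we define

$$
\widehat Z_{ij}=G_{ij}^{[i-t,\,j+t]}A_j^{-1},\qquad\widehat g_{kk}=g_{kk}^{[k-t,\,k+t]},\qquad\varepsilon_{k,t}=1-\frac{\widehat g_{kk}}{g_{kk}}.
$$

The numbers $\varepsilon_{k,t}\in[0,1)$ depend only on $N$. They are nonincreasing in $t$ and vanish for $t\ge n-1$.

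**Lemma 4.1.** *Let $\mathcal I\subseteq\mathcal J$ be intervals containing $k$, with $\mathcal J\cap[k-t,k+t]\subseteq\mathcal I$. Then*

$$
G_{kk}^{\mathcal I}=(I-E)\,G_{kk}^{\mathcal J}=G_{kk}^{\mathcal J}\,(I-E'),\qquad\text{where }\|E\|,\|E'\|\le\varepsilon_{k,t}.
$$

*Proof.* Put $H=X_k+Y_k$, $h=x_k+y_k$ and $\widehat h=h^{[k-t,k+t]}$. Then $G_{kk}^{\mathcal I}=(I-H^{\mathcal I})^{-1}$, and likewise for $\mathcal J$. With $\Delta=H^{\mathcal J}-H^{\mathcal I}$, the two identities hold for $E=G_{kk}^{\mathcal I}\Delta$ and $E'=\Delta G_{kk}^{\mathcal I}$.

Every walk contributing to $\Delta$ leaves $[k-t,k+t]$. Hence $\|\Delta\|\le\eta:=h^{\mathcal J}-h^{\mathcal I}\le h-\widehat h$. Using the Neumann series and $h^{\mathcal J}\le h$, we obtain

$$
\|E\|,\|E'\|\le\frac{\eta}{1-h^{\mathcal J}+\eta}\le\frac{h-\widehat h}{1-\widehat h}=\varepsilon_{k,t}.\qquad∎
$$

Let $T_s$ denote the Chebyshev polynomial of degree $s$. Although $A$ need not be Hermitian, the classical argument for the conjugate gradient method [16, Section 6.11] can be applied to $N$.

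**Lemma 4.2.** *If $\varrho>0$, then $\varepsilon_{k,t}\le T_{t+1}(1/\varrho)^{-2}$. If $\varrho=0$, then $\varepsilon_{k,t}=0$.*

*Proof.* A closed walk crosses each edge equally often in both directions. Thus $g_{kk}$ and $\widehat g_{kk}$ depend only on the products $q_sp_{s+1}$, and so does the characteristic polynomial of $N$. We may therefore assume that $N$ is symmetric, with the entries $\sqrt{q_sp_{s+1}}$. If $\varrho=0$, then $N=0$ and we are done.

Let $\varrho>0$, let $\|\cdot\|_*$ be the energy norm of the positive definite matrix $I-N$, and let $z=(I-N)^{-1}e_k$, where $e_k$ is the $k$th unit vector. Then $\|z\|_*^2=g_{kk}$. By Galerkin orthogonality,

$$
g_{kk}-\widehat g_{kk}=\min\{\|z-v\|_*^2:\ v\text{ is supported in }[k-t,k+t]\}.
$$

Put $\pi(s)=T_{t+1}(s/\varrho)/T_{t+1}(1/\varrho)$, and write $1-\pi(s)=(1-s)\varphi(s)$ with a polynomial $\varphi$ of degree $t$. The vector $v=\varphi(N)e_k$ has the required support, and $z-v=\pi(N)z$. Since $|\pi|\le1/T_{t+1}(1/\varrho)$ on $[-\varrho,\varrho]$, the assertion follows. ∎

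**Theorem 4.3.** *Let $A$ be a block H-matrix and $t\ge0$. Then for all $i$,*

$$
\frac{\|\widehat Z_{ii}\|}{1+\varepsilon_{i,t}}\le\|Z_{ii}\|\le\frac{\|\widehat Z_{ii}\|}{1-\varepsilon_{i,t}}.
\tag{4.1}
$$

*For $i<j$ and $\kappa_j=\|A_j\|\|A_j^{-1}\|$,*

$$
\frac{\|\widehat Z_{ij}\|}{(1+\varepsilon_{i,t})(1+\kappa_j\varepsilon_{j,t})}\le\|Z_{ij}\|\le\frac{\|\widehat Z_{ij}\|}{1-\varepsilon_{i,t}}\left(1+\frac{\kappa_j\varepsilon_{j,t}}{1-\varepsilon_{j,t}}\right).
\tag{4.2}
$$

*For $t=n-1$, all these bounds are equalities.*

*Proof.* Lemma 4.1 gives $\widehat Z_{ii}=(I-E)Z_{ii}$ with $\|E\|\le\varepsilon_{i,t}$, which implies (4.1).

For $i<j$ let $\mathcal J=[i-t,n]$ and $\mathcal I=[i-t,j+t]$. Cutting the walks at their last visit to $i$ gives $G_{ij}=G_{ii}W$ and $G_{ij}^{\mathcal J}=G_{ii}^{\mathcal J}W$ with the same matrix $W$. Cutting them at their first visit to $j$ gives $G_{ij}^{\mathcal J}=W'G_{jj}^{\mathcal J}$ and $G_{ij}^{\mathcal I}=W'G_{jj}^{\mathcal I}$ with the same matrix $W'$. We apply Lemma 4.1 at $i$ and at $j$ and obtain

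$$
\widehat Z_{ij}=(I-E)\,Z_{ij}\,(I-A_jE'A_j^{-1}),\qquad\|E\|\le\varepsilon_{i,t},\quad\|E'\|\le\varepsilon_{j,t}.
$$

This gives the lower bound in (4.2). The upper bound follows from the Neumann series for $(I-E)^{-1}$ and from

$$
(I-A_jE'A_j^{-1})^{-1}=I+A_j\Big(\sum_{s\ge1}(E')^s\Big)A_j^{-1}.
$$

For $t=n-1$ we have $\widehat Z_{ij}=Z_{ij}$, and all $\varepsilon_{k,t}$ vanish. ∎

For $t=0$, the bounds (4.1) are those of (2.6) for $i=j$. For $t=n-1$, evaluating the bounds amounts to computing the block, so the point of the theorem is the speed of convergence. By Lemma 4.2,

$$
\varepsilon_{k,t}\le4\left(\frac{\varrho}{1+\sqrt{1-\varrho^2}}\right)^{2t+2}.
$$

Apart from its dependence on $\varrho$ and $\kappa_j$, the resulting relative accuracy is independent of $n$, $m$ and $j-i$.

The factor $\kappa_j$ in (4.2) cannot be omitted. To see this, take $n=3$, $m=2$, $t=0$ and

$$
P_2=0,\qquad Q_1=Q_2=\tfrac12\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad P_3=\tfrac12\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_2^{-1}=\begin{bmatrix}1&0\\0&\kappa\end{bmatrix}.
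$$

Then $\|Z_{12}\|_2\ge\frac\kappa4\|\widehat Z_{12}\|_2$, while $N$ does not depend on $\kappa$.

The lower bound $l$ and the upper bound $u$ in (4.1) have the relative gap $1-l/u\le2\varepsilon_{i,t}$, which is at most $2\,T_{t+1}(1/\varrho)^{-2}$. In the worst case, no method using the same information can improve this by more than a factor two.

**Proposition 4.4.** *For every $\varrho\in(0,1)$ and $t\ge0$ there are two matrices $A^\pm$ with $m=1$ and $n=t+2$ that have the following properties. Both satisfy the assumptions of Theorem 2.2, and they have the same matrix $N$, with spectral radius $\varrho$. They agree in their first $t+1$ rows and in the moduli of all entries. Moreover,*

$$
1-|Z_{11}^-|/|Z_{11}^+|\ge\varepsilon_{1,t}=T_{t+1}(1/\varrho)^{-2}.
$$

*Proof.* Take $A_k=1$, $Q_1=\varrho$, $P_k=Q_k=\varrho/2$ for $1<k<n$, and $P_n=\pm\varrho$. All row sums of $N$ equal $\varrho$. Let $\cosh\theta=1/\varrho$.

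The first column of $(A^+)^{-1}$ has entries proportional to $\cosh((n-k)\theta)$. For the leading submatrix of order $t+1$, they are proportional to $\sinh((n-k)\theta)$. The first equation of each system fixes the factor, and we obtain

$$
Z_{11}^+=g_{11}=\coth\theta\,\coth((t+1)\theta),\qquad\widehat g_{11}=\coth\theta\,\tanh((t+1)\theta).
$$

Hence $\varepsilon_{1,t}=\cosh((t+1)\theta)^{-2}=T_{t+1}(1/\varrho)^{-2}$.

For $A^-$ we have $Y_{n-1}<0$, whereas this quantity is zero for the leading submatrix. The recurrence $Y_{k-1}=q_{k-1}p_k/(1-Y_k)$, $2\le k<n$, is increasing in $Y_k$. Therefore $0<Z_{11}^-\le\widehat g_{11}$, which completes the proof. ∎

**Example 4.1.** We consider the matrix of [5, Example 2.1], for which $n=m=9$, $A_k=\operatorname{tridiag}(-1,4,-1)$ and $B_k=C_k=-I$. All nonzero $P_k$ and $Q_k$ equal the positive definite matrix $A_1^{-1}$, so that $\sigma(Z_{ij})=\mathbf u_{ij}$. The upper bound of Theorem 3.5 is thus exact for every block and every unitarily invariant norm. In the Frobenius norm, Theorem 2.2 does not apply at all, because $\|A_1^{-1}\|_F\ge3/4$.

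In the spectral norm, with $\cosh\theta=2-\cos(\pi/10)$, the central block satisfies

$$
\|\widehat Z_{55}\|_2=\frac{\tanh((t+1)\theta)}{2\sinh\theta},\qquad\varepsilon_{5,t}=1-\frac{\tanh((t+1)\theta)}{\tanh(5\theta)},\qquad0\le t\le4.
$$

The upper bound in (4.1) is exact for each $t$. The lower bound has the relative error $2\varepsilon_{5,t}/(1+\varepsilon_{5,t})$, which takes the following values:

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| relative error | 0.80 | 0.57 | 0.33 | 0.14 | 0 |

For the same block, the relative error of the lower bound in Theorem 2.2 exceeds $0.90$ at every refinement step.
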